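# The Dispersion of the Gaussian Channel with Heterogeneous Arrivals and Deadlines at Interior Sum-Capacity Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messages whose transmission windows overlap share both the capacity of a channel and its random fluctuations. We determine the best way to share the fluctuations on an additive white Gaussian noise channel whose decoders listen from the start of transmission. We allow any fixed number of messages and any connected pattern of windows, and we consider rates in the relative interior of the sum-capacity face. The optimal backoff from capacity is $\sqrt n\,(\sqrt{V^*}\,Q^{-1}(\epsilon)+o(1))$, where the blocklength $n$ tends to infinity first and the error probability $\epsilon$ then tends to zero. The dispersion $V^*$ is the value of an explicit finite-dimensional program. For two staggered messages we also determine the limiting joint error probability at every backoff of order $\sqrt n$. The coding scheme combines Marton-type layers with nested random lists, which move fluctuations between messages at no cost in sum rate. The converse limits how much fluctuation any code can move.

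**Index Terms.** Ultra-reliable and low-latency communications, heterogeneous arrivals and deadlines, dispersion, second-order converse, Marton coding.

## I. Introduction

In low-latency systems, a packet often arrives while earlier packets are still in transmission. The encoder may combine all the packets it holds, but each must be decoded by its own deadline. Nikbakht, Egan and Gorce studied this problem for one receiver [1], [2], and together with Poor for two receivers [3]. They obtained achievability bounds from power sharing, dirty-paper coding and Marton coding, and reported gains over time sharing. These works leave open how large the gain from joint encoding can be.

The question is most delicate when all decoders have the same noise level. Time sharing, superposition and dirty-paper coding then all achieve the sum capacity, so first-order optimality says little about the structure of a good code. This paper treats that case.

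### A. Related Work

*1) Finite Blocklength Regime:* For one message, the largest log message size is $nC-\sqrt{nV}Q^{-1}(\epsilon)+o(\sqrt n)$ [4], [5]. As in [4], we define dispersion by letting $n\to\infty$ and then $\epsilon\to0$.

*2) Heterogeneous Decoding Deadlines:* First-order questions are studied in [6], [7]. Second-order inner bounds for Gaussian broadcast channels with two deadlines appear in [8], [9]. The outer bound in [9] lets the receivers cooperate, so its sum-rate constraint does not charge for decoding one message early.

*3) Heterogeneous Arrival Times:* Lee, Tan and Khisti [10] showed that a delay of $T$ blocks reduces the achievable dispersion of a periodic stream by a factor of about $T$. They proved a matching moderate deviations converse for output-symmetric discrete channels [11]. Revealing earlier messages to a decoder, as we do, is standard in converses for delay [12].

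*4) Broadcast Channels in the Finite Blocklength Regime:* Second-order inner bounds are compared in [13]. Tan [14] recently found the second-order region of the two-user Gaussian broadcast channel with a common window and distinct noise variances. Spherical superposition coding is optimal there.

### B. Main Contributions

The following results hold for connected windows, rates in the relative interior of the sum-capacity face, and decoders that observe all outputs up to their deadlines.

- We determine the dispersion for any fixed number of messages, any number of which may be pending at once (Theorem 1).
- For two staggered messages, we determine the exact second-order behavior at every fixed joint error probability (Theorem 2). An optimal rule for sharing the fluctuation is affine in one parameter range and strictly concave in the other.
- We show that a receiver can strictly reduce the dispersion by listening before its message arrives (Section V-C).

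The scheme builds on superposition coding [15] and on the auxiliary variables of Marton [16] and Costa [17]. Hiding a sample in a list of independent draws is familiar from the likelihood encoder [18]. The converse uses the Poincaré inequality as in [19], properties of the minimum mean-square error (MMSE) from [20]–[22], and adapted drifts in the spirit of [23]. The new ingredients are the transfer of fluctuations by lists at many scales and the invariance argument that matches it.

### C. Organization

Sections II and III give the model and the scheme. Sections IV and V state and discuss the results, and Section VI concludes. The proofs are in the appendices.

### D. Notation

Logarithms are natural. We write $\Phi$ for the standard normal distribution function, $Q=1-\Phi$, and $i(\cdot;\cdot)$ for information density. For power $P>0$,
$$C=\tfrac12\log(1+P),\qquad V=\frac{P(P+2)}{2(1+P)^2}.$$

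## II. Problem Setup

The $n$ channel uses are divided into $J$ consecutive segments of lengths $n_j=\tau_jn+O(1)$, where $\tau_j>0$ and $\sum_j\tau_j=1$. In segment $j$,
$$Y_j=X_j+Z_j,\qquad Z_j\sim\mathcal N(0,I_{n_j}),$$
with noise independent across segments.

There are $K$ independent messages, and $m_k$ is uniform on $M_k$ values. It arrives at the start of segment $a_k$ and is due at the end of segment $d_k\ge a_k$. We call it *pending* in the segments of its window $[a_k,d_k]$. Number the messages so that $d_1\le\dots\le d_K=J$, and put
$$m^k=(m_1,\dots,m_k),\qquad m=m^K,\qquad k_j=\min\{k:d_k\ge j\}.$$
We assume that the windows are *connected*: the bipartite graph joining each message to the segments of its window is connected.

The input $X_j$ is a function of the messages with $a_k\le j$. Every codeword satisfies $\sum_j\|X_j\|^2\le nP$. The estimate $\hat m_k$ is a function of $Y_1,\dots,Y_{d_k}$. Let $\epsilon_n^*$ be the infimum of $\mathbb P[\hat m\ne m]$ over such codes.

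**Definition 1.** An *allocation* for $R=(R_1,\dots,R_K)$ is an array $r_{k,j}\ge0$ that vanishes outside the windows and satisfies
$$\sum_kr_{k,j}=C,\qquad \sum_j\tau_jr_{k,j}=R_k.$$
Its tail rates are $\rho_{k,j}=\sum_{l\ge k}r_{l,j}$. We call $R$ *interior* if it has an allocation that is positive throughout every window.

The vectors that have an allocation form the sum-capacity face, and the interior vectors form its relative interior. We fix an interior $R$ and consider message sizes
$$\log M_k=nR_k-L_k\sqrt n+o(\sqrt n),\qquad L=\sum_kL_k.\tag{1}$$
The optimal backoff $L^*(\epsilon)$ is the infimum of $L$ over all choices in (1) with $\limsup_n\epsilon^*_n\le\epsilon$.

## III. Random Coding Scheme

We describe the scheme for $a_1\le\dots\le a_K$. Appendix A-D reduces the general case to this one.

The basic step confines a signal layer to a list whose size is slightly too large to decode, and lets earlier messages select the list. When the channel is unusually good, the surplus information identifies the list and so benefits those messages. Repeating this step at many scales transfers an almost exactly linear fraction of the layer's fluctuation.

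### A. Encoding

Fix a positive allocation and a segment $j$, and drop $j$ where possible. The indices $k,l$ range over the pending messages.

*1) Layers:* Set $\beta_l=e^{-2\rho_{l+1}}-e^{-2\rho_l}$, so that $\sum_l\beta_l=P/(1+P)$. Independently for each channel use, let $Y\sim\mathcal N(0,1+P)$. Given $Y$, draw independent variables
$$W_l\sim\mathcal N(\beta_lY,\beta_l),\qquad\text{and put}\quad X=\sum_lW_l.$$
A covariance calculation shows that $X\sim\mathcal N(0,P)$ and that $Z=Y-X$ is standard normal and independent of the layers. Per channel use,
$$I(W_{\le k};Y)=C-\rho_{k+1}.\tag{2}$$

*2) Lists:* Divide the segment into $N$ leaves of length $\ell=\lfloor n_j/N\rfloor$, leaving the remainder unused. Arrange the leaves in a forest of identical trees with levels $0,\dots,\bar h$, in which a node at level $h$ has $N_h$ children. The forest does not depend on $n$.

For each layer $l$, work upward from level $1$. To a node at level $h$ with $\nu$ leaves, attach a list of
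$$\Big\lceil\exp\Big(\nu\ell\, I(W_l;Y)+c_h\sqrt{\ell(\beta_l-\beta_l^2/2)}\Big)\Big\rceil\tag{3}$$
vectors. One entry, in a uniformly random position, is the true restriction of $W_l$ to the node. The others are independent draws from its conditional law given the lists of layer $l$ below that node. Lemma 3 specifies $\bar h$, $N_h$ and $c_h$.

Let $\Lambda_l^h$ collect the lists of layer $l$ up to level $h$, with $\Lambda_l^0$ empty. Choose levels $h_{k,l}$ for $k<l$, nondecreasing in $k$, and define
$$U_k=\Big((W_l,\Lambda_l^{\bar h})_{l\le k},\ (\Lambda_l^{h_{k,l}})_{l>k}\Big).$$
Take $U_{k_j-1}$ to be constant and $h_{k_j-1,l}=0$. Each $U_k$ contains $U_{k-1}$, and the last one determines $X$.

*3) Codebook Generation:* Let $\mathcal T$ be the event that, on every leaf, $\|X\|^2\le\ell P$ and each entry of the Gram matrix of the layers is within $1$ of its mean. The local limit theorem for the Wishart law gives $\mathbb P[\mathcal T]\ge n^{-O(1)}$. Let $\mathbb P^*=\mathbb P[\,\cdot\,|\mathcal T]$.

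For each value of the pending messages with index at most $k$, draw $U_k$ from its $\mathbb P^*$-law given the corresponding $U_{k-1}$. Do this independently in each segment. The encoder sends the resulting $X$, which is causal and meets the power constraint.

### B. Decoding

Given its earlier estimates, decoder $k$ selects the unique candidate for which
$$\sum_{j=a_k}^{d_k}i^*(U_{k,j};Y_j|U_{k-1,j})>\log M_k+\log n,\tag{4}$$
where $i^*$ is computed under $\mathbb P^*$. By the usual threshold bound, the joint error probability is at most $K/n$ plus the probability that some true message fails (4).

## IV. Main Results

For an allocation $r$ and weights $s_k>0$ with $\sum_ks_k=1$, define
$$v_{l,j}=\tau_jV\,\frac{\tanh\rho_{l,j}}{\tanh C},\qquad S_{l,j}=\sum_{k=k_j}^ls_k,\qquad \Omega(v,s)=\sum_{j=1}^J\sum_{l=k_j}^K\frac{v_{l,j}-v_{l+1,j}}{S_{l,j}}.$$
Taking the infimum over all allocations for $R$ and all weights, set
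$$V^*=\inf_{r,s}\Omega(v,s).\tag{5}$$

**Theorem 1.** *Let the windows be connected, let $R$ be interior, assume (1), and let $\lambda>0$. If $L\ge\lambda\sqrt{V^*}$, then*
$$\limsup_n\epsilon_n^*\le KQ(\lambda).\tag{6}$$
*If $L\le\lambda\sqrt{V^*}$, then*
$$\liminf_n\epsilon^*_n\ge\frac{(2\Phi(1/\lambda)-1)^K}{2eK}\,e^{-\lambda^2/2}.\tag{7}$$
*Consequently,*
$$L^*(\epsilon)=\sqrt{V^*}\,Q^{-1}(\epsilon)+o(1)\qquad\text{as }\epsilon\to0.\tag{8}$$

*Proof:* Appendix A proves (6), and Appendices B and C prove (7). Both bounds, like $Q(\lambda)$, have logarithm $-\lambda^2/2+O(\log\lambda)$ as $\lambda\to\infty$. This gives (8). ∎

Now consider the staggered pattern of [1]–[3], with $K=2$, $J=3$ and windows $[1,2]$ and $[2,3]$. The allocation is unique, and $m_2$ has rate $\rho=(R_2-\tau_3C)/\tau_2\in(0,C)$ in the overlap. Put
$$\sigma_0^2=\tau_2V\frac{\tanh\rho}{\tanh C},\qquad\sigma_1^2=(\tau_1+\tau_2)V-\sigma_0^2,\qquad\sigma_2^2=\tau_3V.$$
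With $\Psi\sim\mathcal N(0,\sigma_0^2)$, define
$$H(\psi,y)=\Phi\Big(\frac{L+\psi-y}{\sigma_1}\Big)\Phi\Big(\frac y{\sigma_2}\Big),\qquad \Pi(L)=\sup_{b\text{ concave}}\mathbb E\,H(\Psi,b(\Psi)).$$

**Theorem 2.** *For the staggered pattern, interior $R$, and message sizes (1) with any real $L$,*
$$\lim_n\epsilon_n^*=1-\Pi(L).$$
*Moreover,*
$$\Pi(L)=\begin{cases}\mathbb E\max_{y\in\mathbb R}H(\Psi,y),&\sigma_1\le\sigma_2,\\[3pt] \sup_{p\in[0,1],\,c\in\mathbb R}\mathbb E\,H(\Psi,p\Psi+c),&\sigma_1\ge\sigma_2.\end{cases}\tag{9}$$

*Proof:* See Appendix D. ∎

**Remark 1.** The first message must bear a fluctuation of variance $\sigma_1^2$, and the second one of variance $\sigma_2^2$. Only $\Psi$ can be shared, and the part given to the second message must be a concave function of $\Psi$.

## V. Discussion on the Main Results and Related Works

### A. Two Messages and Time Sharing

For the staggered pattern, $\Omega=\sigma_1^2/s_1+\sigma_0^2+\sigma_2^2/s_2$. Hence
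$$V^*=V+2\sigma_1\sigma_2=V\left(1+2\sqrt{\tau_3\Big(\tau_1+\tau_2\Big(1-\frac{\tanh\rho}{\tanh C}\Big)\Big)}\right).\tag{10}$$
The term $2\sigma_1\sigma_2$ is the cost of the early deadline.

Time sharing has dispersion $V(\sum_k\sqrt{R_k/C})^2$. Another baseline concatenates part of $m_2$ with $m_1$ and decodes both at the first deadline. Its dispersion is $V(\sqrt{\tau_1+\tau_2}+\sqrt{\tau_3})^2$. The table gives dispersions in units of $V$ for $P=5$ and $R_1=R_2$.

| $(\tau_1,\tau_2,\tau_3)$ | Time sharing | Concatenation | Optimum |
|---|---|---|---|
| $(1/3,1/3,1/3)$ | 2.00 | 1.94 | 1.79 |
| $(0.1,0.8,0.1)$ | 2.00 | 1.60 | 1.41 |

These comparisons are asymptotic. The list construction needs very long blocks and is not proposed as a practical short code.

### B. Periodic Arrivals

Take $J=K+T-1$ equal segments and windows $[k,k+T-1]$, with $T\ge2$. The total pending weight averages $T/J$ over the segments, so Jensen's inequality gives $V^*\ge VJ/T$.

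Conversely, use equal weights and allocations close to the one that gives each segment to its newest message. This shows that $\inf_RV^*\sim VK/T$ as $K\to\infty$ with $T$ fixed. Time sharing at these rates has dispersion asymptotic to $VK$. Thus the factor $T$ found in [10] also appears in our finite-horizon Gaussian model, with a converse.

### C. Broadcast Setting

Suppose each message has its own receiver, with unit noise variance, that listens from the start. Individual error probabilities depend only on the marginal channels. On a common output, the largest of them is within a factor $K$ of the joint error probability. Therefore (8) also holds under a common per-receiver error constraint.

In [3], the second receiver observes only its own window, and $X_3$ depends only on $m_2$. With equal noise variances, our converse applies to that model, but our scheme need not. Reversing time and exchanging the messages gives a second lower bound on its dispersion, namely (10) with $\tau_1\leftrightarrow\tau_3$ and $\rho$ replaced by $C-\rho$. If $\tau_1=\tau_3$ and $\rho>C/2$, this bound exceeds $V^*$. Listening before the message arrives then strictly reduces the dispersion.

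## VI. Conclusions

We have determined the dispersion for connected windows at interior sum-capacity rates when the decoders listen from the start. For two staggered messages, we have also determined the limit at fixed error probability. The fixed-error limit for three or more messages, the boundary of the face, and the dispersion with window-limited receivers are not settled here.

## Appendix A: Achievability in Theorem 1

Write $A\doteq B$ if $A-B=O(n^{1/4})$ outside an event whose probability decays faster than every power of $n$. This relation survives conditioning on $\mathcal T$. We repeatedly use that an information density, conditional or not, is below $-t$ with probability at most $e^{-t}$.

### A. Three Lemmas

**Lemma 1.** *Let $\mathbb P^*=\mathbb P[\,\cdot\,|\mathcal T]$ for any event with $\mathbb P[\mathcal T]\ge n^{-O(1)}$. For any $U,Y$, we have $\log[p^*(Y|U)/p(Y|U)]=O(\log n)$ with $\mathbb P^*$-probability tending to one.*

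*Proof:* The ratio equals $\mathbb P[\mathcal T|U,Y]/\mathbb P[\mathcal T|U]$. For any random variable $S$, the event $\mathbb P[\mathcal T|S]<\mathbb P[\mathcal T]/n$ has $\mathbb P^*$-probability at most $1/n$. ∎

**Lemma 2.** *Let $U-W-O$ be a Markov chain and let $c\ge0$. Place $W$ uniformly in a list of $\lceil e^c\rceil$ entries whose other entries are independent draws from $P_{W|U}$. Let $U'$ consist of $U$ and the list. Then*
$$i(U';O)\doteq\max\{i(U;O),\ i(W;O)-c\}.$$

*Proof:* Given $U'$, the true position is uniform. So $e^{i(U';O)}$ is the average of $e^{i(w;O)}$ over the entries $w$. The true entry contributes $e^{i(W;O)}/\lceil e^c\rceil$. Given $(U,W,O)$, the remaining contribution has mean at most $e^{i(U;O)}$. Markov's inequality gives the upper bound. The lower bound follows from the true entry's contribution and from $i(U';O)=i(U;O)+i(U';O|U)$. ∎

Put independent standard normal values $f$ on the leaves of the forest, and define at level $h$
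$$f(\text{node})=\min\Big\{c_h,\sum_{\text{children}}f\Big\},\qquad\Xi_h=N^{-1/2}\sum_{\text{nodes at level }h}f.\tag{11}$$

**Lemma 3.** *For every $\delta>0$ there are $\eta\in(0,\delta)$ and parameters $\bar h,N_h,c_h$ such that $\theta_h=(1-\eta)^h$ satisfies $\theta_{\bar h}\le\delta$ and*
$$\operatorname{Var}(\Xi_h-\theta_h\Xi_0)\le\delta\qquad(0\le h\le\bar h).$$
*This holds for any number of trees. Each difference $\mathbb E\Xi_{h-1}-\mathbb E\Xi_h$ is positive and proportional to the square root of that number.*

*Proof:* Take $x\ge2$ and $\eta=Q(x)$. For standard normal $\xi$, let $\omega=\operatorname{Var}\min\{\xi,x\}$. Gaussian integration by parts gives $\operatorname{Cov}(\xi,\min\{\xi,x\})=1-\eta$. Since $Q(x+t)\le\eta e^{-xt}$ for $t\ge0$,
$$(1-\eta)^2\le\omega=1-2\eta+\operatorname{Var}(\xi-x)^+\le1-2\eta+2\eta/x^2\le1-\eta.$$

Let $c_h$ be the mean of the sum in (11) plus $x$ standard deviations. With the lower levels fixed, let $N_h\to\infty$. The bivariate central limit theorem, with convergence of second moments, gives
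$$\operatorname{Var}\Xi_h\to\omega\operatorname{Var}\Xi_{h-1},\qquad\operatorname{Cov}(\Xi_h,\Xi_0)\to(1-\eta)\operatorname{Cov}(\Xi_{h-1},\Xi_0).$$
Choosing $N_1,N_2,\dots$ successively large therefore makes $\operatorname{Var}(\Xi_h-\theta_h\Xi_0)$ arbitrarily close to
$$\omega^h-(1-\eta)^{2h}\le h(1-\eta)^{h-1}\,\frac{2\eta}{x^2}\le\frac2{x^2}.$$
Take $x$ large and then $\bar h$ large. The last assertions hold because the trees are independent and each truncation occurs with positive probability. ∎

### B. The Information Densities

Fix a segment. We allow the allocation to vary with $n$ and converge to a positive limit. Under $\mathbb P$, the layers with their lists are conditionally independent given $Y$. Hence
$$i(U_k;Y)=i(W_{\le k};Y)+\sum_{l>k}\Big[i(\Lambda_l^{h_{k,l}};Y)-i(\Lambda_l^{h_{k,l}};U_{k,<l})\Big],\tag{12}$$
where $U_{k,<l}$ denotes the components of $U_k$ with layer index below $l$.

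The subtracted terms are $\doteq0$. Indeed, $I(W_l;W_{<l})<I(W_l;Y)$, because $W_{<l}$ is a noisy Gaussian observation of $Y$. At every node, $i(W_l;W_{<l})$ is thus below the logarithm of (3), except with exponentially small probability. Induction with Lemma 2 gives $i(\Lambda_l^h;W_{<l})\doteq0$. This quantity is the sum of $i(\Lambda_l^h;U_{k,<l})$ and a conditional information density, so both summands are $\doteq0$.

Next apply Lemma 2 with $O=Y$. At each node, consider $i(W_l;Y)$ minus the information density of the lists at and below that node. Up to $\doteq$, it is the minimum of the log list size and the sum of the same quantity over the children. After centering and scaling, this is recursion (11).

On a leaf,
$$i(W_l;Y)=\langle W_l-\beta_lX,Z\rangle-\tfrac12\beta_l(\|Z\|^2-\ell)+\text{an affine function of the Gram matrix}.$$
On $\mathcal T$, the last term is $\ell I(W_l;Y)+O(1)$. Likewise, $i(W_{\le k};Y)-\sum_{l\le k}i(W_l;Y)$ is within $O(1)$ of its $\mathbb P$-mean. Per channel use, the variables $W_l-\beta_lX$ have covariances $\beta_l\mathbf 1\{l=l'\}-\beta_l\beta_{l'}$.

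Under $\mathbb P^*$, the centered and scaled leaf densities therefore converge jointly to Gaussian variables, independent across leaves. Their totals, divided by $\sqrt n$, converge to centered Gaussian variables $\zeta_l$ with
$$\operatorname{Cov}(\zeta_l,\zeta_{l'})=\tau_j\big(\beta_l\mathbf 1\{l=l'\}-\beta_l\beta_{l'}/2\big).\tag{13}$$
Let $\zeta_l^h$ be $\sqrt{\operatorname{Var}\zeta_l}$ times the variable $\Xi_h$ formed from the limiting leaves of layer $l$. By (2), (12) and Lemma 1, jointly in $k$,
$$\frac{i^*(U_k;Y|U_{k-1})-n_jr_k}{\sqrt n}\ \Rightarrow\ \zeta_k^{h_{k-1,k}}+\sum_{l>k}\big(\zeta_l^{h_{k-1,l}}-\zeta_l^{h_{k,l}}\big).\tag{14}$$

Take any shares $\pi_{k,l}\ge0$ with $\sum_{k\le l}\pi_{k,l}=1$. Choose $\theta_{h_{k,l}}$ within $\delta$ of $1-\sum_{k'\le k}\pi_{k',l}$. By Lemma 3, the limit in (14) equals
$$\sum_{l\ge k}\pi_{k,l}\zeta_l+\text{a constant}+\text{a centered error of variance }O(\delta).\tag{15}$$
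The constants sum to zero over $k$, because the limits in (14) sum to $\sum_l\zeta_l$.

### C. Choice of the Shares

Put
$$\kappa_l=\frac{1+e^{-2C}}{1+e^{-2\rho_l}},\qquad\Psi_l=\kappa_l\sum_{l'\ge l}\zeta_{l'}.$$
From (13) and $V=\frac12(1+e^{-2C})^2\tanh C$, we obtain $\operatorname{Cov}(\Psi_k,\Psi_l)=v_{l,j}$ for $k\le l$. So the increments $\Psi_l-\Psi_{l+1}$ are independent, with variances $v_{l,j}-v_{l+1,j}$. They sum to $\sum_l\zeta_l$. Since $\kappa_l$ decreases with $l$, each increment is a nonnegative combination of the $\zeta_{l'}$ with $l'\ge l$.

We may therefore give message $k$ the fraction $s_k/S_{l,j}$ of increment $l$, for every $l\ge k$. This defines admissible shares $\pi$. The resulting variance $V_k$ of message $k$, summed over segments, satisfies
$$\sum_k\frac{V_k}{s_k}=\Omega(v,s),\qquad\text{hence}\qquad\sum_k\sqrt{V_k}\le\sqrt{\Omega(v,s)}$$
by the Cauchy–Schwarz inequality.

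By connectedness, an $O(n^{-1/2})$ perturbation of the allocation can add any zero-sum vector to the normalized means of the messages. We can thus cancel the constants in (15) and divide the total margin $L$ in proportion to $\sqrt{V_k}$. Apply the union bound in (4), let $n\to\infty$, and then let $\delta\to0$. This gives
$$\limsup_n\epsilon_n^*\le KQ\big(L/\sqrt{\Omega(v,s)}\big).$$
Positive allocations are dense among the allocations for $R$, so (6) follows.

### D. Arbitrary Windows

Let $a_k'=\min_{l\ge k}a_l$, which is nondecreasing in $k$. If $a'_k<a_k$, choose $l>k$ with $a_l=a_k'$. Detach a part of $m_l$ of small rate $\delta'$ and append it to $m_k$. In the allocation, move rate $\delta'/2$ from $l$ to $k$ across the segments of $[a'_k,a_k)$, and another $\delta'/2$ in segment $a_k$.

Run the scheme with windows $[a_k',d_k]$. Before $a_k$, the codewords depend on the enlarged message only through its appended part. The decoder applies (4) to the enlarged message, and also applies (4) to $m_k$ on its original window.

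The first test controls competitors with a wrong appended part, and the second controls all other competitors. The true message passes the second test with probability tending to one, because it has rate slack $\delta'/2$. Letting $\delta'\to0$ proves (6) in general. ∎

## Appendix B: Properties of Codes Near the Sum Capacity

Consider any codes satisfying (1), and pass to a subsequence on which the error probability tends to $\epsilon$. We may assume $\epsilon<1$.

### A. A Homogeneous Subcode

Embed the channel in independent Brownian motions:
$$Y_j(t)=tX_j+B_j(t),\qquad0\le t\le1,\qquad Z_j=B_j(1).$$
The endpoint $Y_j(t)$ is a sufficient statistic for the path up to $t$. For $\mathbf t\in[0,1]^J$ and $1\le k\le K+1$, let
$$\iota_k(\mathbf t)=\log\frac{p(Y(\mathbf t)|m)}{p(Y(\mathbf t)|m^{k-1})}.$$
Given $m$, its mean lies in $[0,2nP]$. Its gradient in the noise is the posterior estimation error of $X$, whose norm is at most $2\sqrt{nP}$. The Gaussian Poincaré inequality bounds its conditional variance by $4nP$.

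Label $m$ by the energies $\|X_j\|^2/n$ and the values $\mathbb E[\iota_k(\mathbf t)|m]/n$ on a dyadic grid, all rounded to the grid mesh. Let the mesh tend to zero so slowly that there are at most $n$ labels. Some label has probability at least $n^{-2}$ and conditional error probability at most $\epsilon+o(1)$.

Condition on this label. **All laws and posteriors below refer to this subcode.** By Lemma 1, along a further subsequence, $\iota_k(\mathbf t)/n$ converges in $L^1$ to a constant for each dyadic $\mathbf t$. Also, $\|X_j\|^2/n_j$ converges uniformly to a constant $P_j$.

### B. Necessary Events and the Induced Allocation

For a noise vector $z$, define
$$G_j(z)=n_jC+\frac{\|X_j+z_j\|^2}{2(1+P)}-\frac{\|z_j\|^2}2,$$
$$F_k(z)=-\log\sum_{m'}\mathbb P[m'|m^k]\exp\Big(\langle X'-X,z\rangle-\tfrac12\|X'-X\|^2\Big).$$
Here $X'$ is the codeword of $m'$, and the vectors in $F_k$ are restricted to segments $j\le d_k$. With $d_0=0$, we have $F_0=F_K=0$. Each $F_k$ is **concave** in $z$.

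Let $\mathcal E_k(z)$ be the event
$$F_{k-1}(z)-F_k(z)+\sum_{d_{k-1}<j\le d_k}G_j(z)\ge\log M_k-n^{1/4}.\tag{16}$$
At $z=Z$, the left side is the log ratio of $p(Y_{\le d_k}|m^k)$ to a reference density. That density is $p(Y_{\le d_{k-1}}|m^{k-1})$ times independent $\mathcal N(0,1+P)$ factors.

The decoding sets for $m_k$ are disjoint, and $\mathbb P[m^k]\le n^2/(M_1\cdots M_k)$. So the probability that $m_k$ is decoded correctly while (16) fails is at most $n^2e^{-n^{1/4}}$. Thus
$$\mathbb P\Big[\bigcap_k\mathcal E_k(Z)\Big]\ge1-\epsilon-o(1).\tag{17}$$

Define
$$\rho_{k,j}=\lim_n\frac1{n_j}I(X_j;Y_j|m^{k-1},Y_{<j}),\qquad r_{k,j}=\rho_{k,j}-\rho_{k+1,j}\ge0.$$
Repeat the preceding argument with reference density $p(Y_{\le d_k}|m^{k-1})$. Since $\iota_k/n$ concentrates and $\epsilon<1$, it gives $R_k\le\sum_{j\le d_k}\tau_jr_{k,j}$. Therefore
$$C=\sum_kR_k\le\sum_j\tau_j\rho_{1,j}\le\sum_j\frac{\tau_j}2\log(1+P_j)\le C.$$
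Equality forces $P_j=P$, $\rho_{1,j}=C$, and $r_{k,j}=0$ for $j>d_k$. Causality gives $r_{k,j}=0$ for $j<a_k$, because the mutual information between $m_k$ and the other messages is at most $2\log n$. Hence $r$ is an allocation for $R$. Let $v$ be the corresponding array.

### C. Estimation Errors

Fix a small $\eta>0$. We choose dyadic times $T_j\in(1-\eta,1)$ successively. Given the earlier times, put
$$e_{k,j}(t)=X_j-\mathbb E\big[X_j\,\big|\,m^{k-1},(Y_i(T_i))_{i<j},Y_j(t)\big],\qquad k_j\le k\le K+1.$$
Let $\Sigma(t)$ be the corresponding posterior covariance. We use the standard identities [20], [22]
$$d\iota_k=\langle e_{k,j},dB_j\rangle+\tfrac12\|e_{k,j}\|^2dt,\qquad\frac d{dt}\mathbb E\|e_{k,j}\|^2=-\mathbb E\operatorname{tr}\Sigma^2,\tag{18}$$
where $\iota_k$ is evaluated at $(T_1,\dots,T_{j-1},t,0,\dots,0)$. They have three consequences.

*First,* $\mathbb E\|e_{k,j}(t)\|^2/n_j$ converges almost everywhere to a function $\mu_{k,j}(t)$, nonincreasing in $t$ and $k$. This is because derivatives of convergent concave functions converge. Since $\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/n_j$, the function $1/\mu_{k,j}(t)-t$ is nondecreasing. The martingale term in (18) has size $O(\sqrt n)$. Approximation by dyadic step functions therefore gives
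$$\frac1{n_j}\int a(t)\|e_{k,j}\|^2dt\to\int a(t)\mu_{k,j}\,dt\quad\text{in }L^1\tag{19}$$
for every bounded Riemann integrable $a$.

*Second,* $\mu_{k_j,j}(t)=P/(1+Pt)$. Linear estimation gives this function as an upper bound. Conditioning on all of $Y_{<j}$ only reduces the error, so $\int_0^1\mu_{k_j,j}\ge2\rho_{k_j,j}=2C$. This forces equality.

*Third,* $\int\mathbb E\operatorname{tr}\Sigma^2dt=O(n)$. Let $\xi(t)$ be a function of the variables conditioned on in $e_{l,j}(t)$, with $\sup_t\mathbb E\|\xi\|^4=O(n^2)$. Then
$$\mathbb E\int\langle\xi,e_{l,j}\rangle^2dt\le\mathbb E\int\|\xi\|^2\sqrt{\operatorname{tr}\Sigma^2}\,dt=O(n^{3/2}).\tag{20}$$
Such inner products are thus negligible on the scale $n$.

Choose $T_j$ so that each $\mu_{k,j}$ is either positive at $T_j$ or zero on an interval ending at $T_j$. Define a bounded probability density $w_{k,j}$ on $[0,T_j]$ as follows. In the first case, set
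$$w_{k,j}=\frac{c_{k,j}}{\mu_{k,j}},\qquad \frac1{c_{k,j}}=\int_0^{T_j}\frac{dt}{\mu_{k,j}}.$$
In the second case, take $w_{k,j}$ uniform on that interval and $c_{k,j}=0$. In both cases $w_{k,j}\mu_{k,j}=c_{k,j}$ on $[0,T_j]$, and $c_{k,j}$ is nonincreasing in $k$.

**Lemma 4.** *With indices omitted, $c\le2T^{-2}\tanh\big(\frac12\int_0^T\mu\big)$.*

*Proof:* Assume $c>0$. Choose $\mu_0(t)=\alpha/(1+\alpha t)$ with the same integral as $\mu$ on $[0,T]$. The function $1/\mu-1/\mu_0$ is nondecreasing. So $\mu_0-\mu$ changes sign at most once, from negative to positive, which is the single-crossing property of [21]. Since $\mu_0^{-2}$ is increasing,
$$\int_0^T\Big(\frac1\mu-\frac1{\mu_0}\Big)\ge\int_0^T\frac{\mu_0-\mu}{\mu_0^2}\ge0.$$
Finally, $\int_0^T1/\mu_0=T/\alpha+T^2/2=\frac12T^2\coth\big(\frac12\int_0^T\mu_0\big)$. ∎

### D. Gaussian Variables and Noise Shifts

Define
$$\gamma_j=\int_0^{T_j}\frac{1+Pt}{1+P}dt,\qquad g_{k,j}=\frac{\gamma_jw_{k,j}e_{k,j}}{\sqrt n},\qquad u_{k,j}=\tau_j\gamma_j^2c_{k,j},$$
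$$\Psi_{k,j}=\int_0^{T_j}\langle g_{k,j},dB_j\rangle,\qquad D_{k,j}=\int_0^{T_j}g_{k,j}\,dt,\qquad\Gamma_j=\int_0^1\frac{\langle X_j-PB_j(t),dB_j\rangle}{(1+P)\sqrt n}.$$
The drifts $g_{k,j}$ and the vectors $D_{k,j}$ have norms bounded uniformly in $n$. We regard $D_{k,j}$ as a noise vector supported on segment $j$.

We have $2\gamma_j^2/T_j^2\le V/\tanh C$. Normalized mutual information is Lipschitz in $\mathbf t$, so $\frac12\int_0^{T_j}\mu_{k,j}=\rho_{k,j}+O(\eta)$. Lemma 4 and the formula for $\mu_{k_j,j}$ give
$$u_{k,j}\le v_{k,j}+O(\eta),\qquad u_{k_j,j}=\tau_jV-O(\eta).\tag{21}$$

Itô's formula gives $G_j(Z)=\mathbb E[G_j(Z)|m]+\sqrt n\,\Gamma_j$, and the power constraint gives
$$\sum_j\mathbb E[G_j(Z)|m]\le nC.\tag{22}$$

For $k\le l$, apply (20) to $e_{k,j}-e_{l,j}$ and to $X_j-PB_j(t)-(1+Pt)e_{l,j}$. Together with (19), this shows that the quadratic covariations converge in probability:
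$$[\Psi_{k,j},\Psi_{l,j}]\to u_{l,j},\qquad[\Gamma_j,\Psi_{l,j}]\to u_{l,j},\qquad[\Gamma_j,\Gamma_j]\to\tau_jV.\tag{23}$$
Covariations between different segments vanish. By the martingale central limit theorem, these variables converge jointly to centered Gaussian variables with these covariances.

The gradient of $G_j$ at $Z$ is $(X_j-PZ_j)/(1+P)$, and its Hessian is bounded. Also, $\langle Z_j-B_j(t),g_{l,j}(t)\rangle$ is bounded in $L^2$. The second limit in (23) therefore implies, for fixed coefficients $\alpha_l$,
$$G_j\Big(Z+\sum_l\alpha_lD_{l,j}\Big)=G_j(Z)+\sqrt n\sum_l\alpha_lu_{l,j}+o_P(\sqrt n).\tag{24}$$

The next lemma identifies shifts that change $G_j$ on the scale $\sqrt n$ but leave $F_k$ unchanged on that scale.

**Lemma 5.** *Let $D,D'$ be fixed linear combinations of the $D_{l,j}$. Suppose that on each segment $j\le d_k$, $D'$ is a multiple of $D_{k,j}-D_{k+1,j}$. Then*
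$$F_k(Z+D+D')-F_k(Z+D)=O_P(1).$$

*Proof:* Restrict all vectors to the segments $j\le d_k$. Both weights integrate to one, so $X_j$ cancels from $D_{k,j}-D_{k+1,j}$. Thus $D'$ is a function of $m^k$ and of the output paths of these segments up to the times $T_j$.

We have $\nabla F_k(Z)=X-\mathbb E[X|m^k,Y_{\le d_k}]$. By sufficiency, $\langle\nabla F_k(Z),D'\rangle$ is the error of the MMSE estimate of $\langle X,D'\rangle$ from $m^k$ and the full paths of these segments. The estimate
$$\sum_{j\le d_k}\frac{\langle Y_j(1)-Y_j(T_j),D'_j\rangle}{1-T_j}$$
has bounded mean-square error. Hence $\langle\nabla F_k(Z),D'\rangle=O_P(1)$.

Given $m$ and all paths up to the times $T_j$, the shifts $D,D'$ are known, and $Z_j$ is Gaussian with covariance $(1-T_j)I$. A shift of bounded norm then has a likelihood ratio with bounded second moment. So the bound $O_P(1)$ persists when the gradient is evaluated at $Z+D$ or at $Z+D+D'$. By concavity, the increment of $F_k$ lies between these two directional derivatives. ∎

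## Appendix C: Converse in Theorem 1

Let $\Omega^*$ be the minimum of $\Omega(u,s)$ over the closed simplex, where terms with zero numerator are omitted. For any $s$, put $s'_k=(1-\delta)s_k+\delta/K$. Summation by parts shows that $\Omega(u,s')$ is nonincreasing in $u_{l,j}$ for $l>k_j$. By (21),
$$\frac{\Omega(u,s)}{1-\delta}\ge\Omega(u,s')\ge\Omega(v,s')-O(\eta/\delta)\ge V^*-O(\eta/\delta).$$
Taking $\delta=\sqrt\eta$ gives $\Omega^*\ge V^*-O(\sqrt\eta)$.

At a minimizing $s$, put $x_{l,j}=1/(S_{l,j}\sqrt{\Omega^*})$, with $x_{l,j}=0$ for omitted terms. The derivative of $\Omega$ toward each vertex of the simplex is nonnegative. Hence, for every $k$,
$$\sum_{j\le d_k}\sum_{l\ge k}x_{l,j}^2(u_{l,j}-u_{l+1,j})\le1,\qquad\text{while}\qquad\sum_j\sum_{l\ge k_j}x_{l,j}(u_{l,j}-u_{l+1,j})=\sqrt{\Omega^*}.\tag{25}$$
Define
$$f_k=\sum_{j\le d_k}\sum_{l\ge k}x_{l,j}(\Psi_{l,j}-\Psi_{l+1,j}),\qquad D^{(k)}=\sum_{j\le d_k}\sum_{l\ge k}x_{l,j}(D_{l,j}-D_{l+1,j}).$$
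By (23) and (25), each $[f_k,f_k]$ converges to a constant that is at most one. Put $\Gamma=\sum_j\Gamma_j$ and $\lambda'=\lambda\sqrt{V^*/\Omega^*}$.

Suppose that all the events $\mathcal E_k(Z-\lambda'D^{(k)})$ occur, and add their inequalities (16). By Lemma 5, the terms involving $F$ cancel up to $O_P(1)$. By (22), (24) and (25),
$$\Gamma\ge\lambda'\sqrt{\Omega^*}-L-o_P(1)\ge-o_P(1).$$
So on $\{\Gamma<0\}$ at least one of these events fails, apart from a set of vanishing probability.

Girsanov's theorem gives
$$\mathbb P[\mathcal E_k(Z)^c]=\mathbb E\Big[e^{\lambda'f_k-\lambda'^2[f_k,f_k]/2}\ \mathbf 1\{\mathcal E_k(Z-\lambda'D^{(k)})^c\}\Big].$$
Sum over $k$, use (17), and pass to the Gaussian limit:
$$K\epsilon\ge e^{-1-\lambda'^2/2}\ \mathbb P\Big[\Gamma<0,\ \max_k|f_k|<1/\lambda'\Big].$$
By symmetry, the condition $\Gamma<0$ contributes a factor $1/2$. Šidák's inequality [24] states that a centered Gaussian vector satisfies $\mathbb P[\max_k|f_k|<t]\ge\prod_k\mathbb P[|f_k|<t]$. This proves (7) with $\lambda'$ in place of $\lambda$. The bound is continuous and decreasing in its argument, and $\limsup_{\eta\to0}\lambda'\le\lambda$. ∎

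## Appendix D: Proof of Theorem 2

### A. The Optimal Sharing Rule

The function $H(\psi,\cdot)$ is strictly log-concave and has a unique maximizer $b^*(\psi)$. Let
$$\chi(x)=\log\frac{\Phi(x)}{\Phi'(x)}=\log\int_0^\infty e^{xt-t^2/2}dt.$$
With $x=(L+\psi-b^*)/\sigma_1$ and $x'=b^*/\sigma_2$, stationarity reads $\chi(x)-\chi(x')=\log(\sigma_2/\sigma_1)$. Differentiating gives
$$\frac{db^*}{d\psi}=\frac1{1+\varrho}\in(0,1),\qquad\varrho=\frac{\sigma_1\chi'(x')}{\sigma_2\chi'(x)},\qquad\frac{d\log\varrho}{d\chi(x')}=\frac{\chi''}{\chi'^2}(x')-\frac{\chi''}{\chi'^2}(x).$$

We claim that $\chi''/\chi'^2$ is strictly decreasing. It is the variance of the unit-mean density
$$p_x(t)\propto\exp\big(x\chi'(x)t-\chi'(x)^2t^2/2\big),\qquad t>0.$$
For $x>x'$, the function $\log(p_x/p_{x'})$ is quadratic with negative leading coefficient. In the inequality $\int(p_x-p_{x'})\log(p_x/p_{x'})>0$, its constant and linear terms integrate to zero. So $p_x$ has the smaller second moment, which proves the claim.

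Thus $b^*$ is strictly concave if $\sigma_1<\sigma_2$, affine if $\sigma_1=\sigma_2$, and strictly convex if $\sigma_1>\sigma_2$. This gives the first case of (9).

Suppose that $\sigma_1>\sigma_2$ and $b$ is concave. The set $\{b>b^*\}$ is an interval other than $\mathbb R$. Choose a line as follows.

- If the interval is empty, take a line separating $b$ from $b^*$.
- If it is bounded, take the chord of $b^*$ through its endpoints.
- If it is a half-line, take the line through the crossing point whose slope is the limiting slope of $b^*$ at the unbounded end.

In each case the line has slope in $[0,1]$ and lies between $b$ and $b^*$ at every point. By unimodality of $H(\psi,\cdot)$, it does at least as well as $b$. This gives the second case of (9).

### B. Achievability

By the preceding subsection and approximation by tangent lines, it suffices to treat
$$b(\psi)=\min_{1\le i\le I}(p_i\psi+q_i),\qquad 1\ge p_1>\dots>p_I\ge0.$$
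In the overlap, let $\Psi=\kappa_2\zeta_2$, which has variance $\sigma_0^2$. Choose levels $h_1<\dots<h_I$ with $\theta_{h_i}$ within $\delta$ of $\kappa_2p_i$.

Start from $\Lambda_{(I)}=\Lambda_2^{h_I}$. For $i=I-1,\dots,1$, obtain $\Lambda_{(i)}$ from Lemma 2 with $U=\Lambda_2^{h_i}$, $W=\Lambda_{(i+1)}$ and $c=c_i'\sqrt n$. Use $U_1=(W_1,\Lambda_{(1)})$ and $U_2=(U_1,W_2)$.

The argument of Appendix A-B applies with these additional uses of Lemma 2. It shows that the limiting fluctuation of message 2 in the overlap is
$$\min_i\big(\zeta_2^{h_i}+c_1'+\dots+c_{i-1}'\big).$$
Take $c_i'=q_{i+1}-q_i+\mathbb E\zeta_2^{h_i}-\mathbb E\zeta_2^{h_{i+1}}$. By Lemma 3, this is positive when there are enough trees. The minimum then equals $b(\Psi)$ plus a constant, up to an $L^2$ error that vanishes with $\delta$.

Message 1 receives the remaining fluctuation of segments 1 and 2, and message 2 also receives that of segment 3. After adjusting the allocation as in Appendix A-C, the limiting margins in (4) are, up to that error,
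$$L+\sigma_1\xi_1+\Psi-b(\Psi)\qquad\text{and}\qquad b(\Psi)+\sigma_2\xi_2,$$
where $\xi_1,\xi_2$ are standard normal and $\xi_1,\xi_2,\Psi$ are independent. Both margins are positive with probability $\mathbb EH(\Psi,b(\Psi))$. Hence $\limsup_n\epsilon_n^*\le1-\Pi(L)$.

### C. Converse

Use Appendix B. Since $X_1$ is a function of $m_1$, the function
$$y(z)=\frac{F_1(z)+\mathbb E[G_3(Z)|m]-\log M_2}{\sqrt n}$$
depends only on $m$ and $z_2$, and it is concave in $z_2$. By (22), the events $\mathcal E_1(Z)$ and $\mathcal E_2(Z)$ imply
$$L+\Gamma_1+\Gamma_2-y(Z)\ge-o(1),\qquad y(Z)+\Gamma_3\ge-o(1).$$
Given $(m,Z_2)$, the variables $\Gamma_1,\Gamma_3$ are independent and asymptotically normal, uniformly in $m$. So (17) gives
$$1-\epsilon\le\mathbb E\tilde H(\Gamma_2,y(Z))+o(1),\qquad\tilde H(g,y)=\Phi\Big(\frac{L+g-y}{\sqrt{\tau_1V}}\Big)\Phi\Big(\frac y{\sigma_2}\Big).$$

Write $\Gamma_2=\Theta+\Psi+\Upsilon$, with $\Theta=\Psi_{1,2}-\Psi_{2,2}$ and $\Psi=\Psi_{2,2}$. By (21) and (23), the three terms converge to independent centered Gaussian variables with variances
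$$p=u_{1,2}-u_{2,2},\qquad q=u_{2,2},\qquad O(\eta).$$
We have $p>0$ for small $\eta$. Assume also $q>0$. If $q=0$, the argument below applies with the parameter $\alpha'$ omitted.

Let $\phi_p$ denote the $\mathcal N(0,p)$ density. Apply Girsanov's theorem to the shift $\alpha(D_{1,2}-D_{2,2})+\alpha'D_{2,2}$, and use (24) and Lemma 5. Since $\tilde H$ is bounded and Lipschitz, for all fixed $\alpha,\alpha'$,
$$\mathbb E\tilde H(\Gamma_2,y(Z))=\mathbb E\Big[\tilde H\big(\Gamma_2+\alpha p+\alpha'q,\ y(Z+\alpha'D_{2,2})\big)\frac{\phi_p(\Theta+\alpha p)\,\phi_q(\Psi+\alpha'q)}{\phi_p(\Theta)\,\phi_q(\Psi)}\Big]+o(1).$$

Average this identity over $(\alpha,\alpha')\in[-A,A]^2$, and change variables to $(\Theta+\alpha p,\Psi+\alpha'q)$. For each outcome, $y(Z+\alpha'D_{2,2})$ is a concave function of the second new variable and does not depend on the first. The averaged integrand is therefore at most
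$$\frac{\min\{\Pi_{p,q}(L+\Upsilon),\ \varpi(\Theta,\Psi)\}}{4A^2pq\,\phi_p(\Theta)\phi_q(\Psi)}.\tag{26}$$
Here $\Pi_{p,q}$ is $\Pi$ with $(\sigma_0^2,\sigma_1^2)$ replaced by $(q,\tau_1V+p)$. The quantity $\varpi(x,x')$ is the $\mathcal N(0,p)\times\mathcal N(0,q)$ measure of the box with center $(x,x')$ and half-widths $Ap$ and $Aq$.

After rescaling the argument of $b$, $\Pi_{p,q}(L)$ is a supremum of functions equicontinuous in $(L,p,q)$, so it is continuous. Expression (26) is thus continuous. It is also at most $e^{A|\Theta|+A|\Psi|}$, which is uniformly integrable because the quadratic variations are bounded. Letting $n\to\infty$, the Gaussian densities cancel:
$$1-\epsilon\le\frac1{4A^2pq}\,\mathbb E\iint\min\{\Pi_{p,q}(L+\Upsilon),\varpi(x,x')\}\,dx\,dx'.$$
Outside the box $|x|\le Ap$, $|x'|\le Aq$, the integral of $\varpi$ is $O(A)$. Letting $A\to\infty$ gives $1-\epsilon\le\mathbb E\,\Pi_{p,q}(L+\Upsilon)$.

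Now let $\eta\to0$ along a sequence on which $q\to\bar q$. By (21), $\bar q\le\sigma_0^2$ and
$$1-\epsilon\le\Pi_{\tau_2V-\bar q,\,\bar q}(L).$$
It remains to compare the right side with $\Pi(L)$. Let $\bar\Psi\sim\mathcal N(0,\bar q)$, and let $\Psi^*$ be $\bar\Psi$ plus an independent $\mathcal N(0,\sigma_0^2-\bar q)$ variable. The right side equals the supremum of $\mathbb EH(\Psi^*,b(\bar\Psi))$ over concave $b$.

We can write $\bar\Psi=(\bar q/\sigma_0^2)\Psi^*+\xi$ with $\xi$ independent of $\Psi^*$. Given $\xi$, $b(\bar\Psi)$ is a concave function of $\Psi^*$. Hence $1-\epsilon\le\Pi(L)$. ∎
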